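# Relaxed decision diagrams of optimal size for mixed-integer nonlinear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed decision diagrams (DDs) convexify constraints of mixed-integer nonlinear programs (MINLPs) whose terms may be nonconvex, non-separable, or given as black boxes. Davarnia, Kiaghadi and Qiu proved that the convex hull of such a DD contains the feasible set, whichever nodes are merged. Their theorem does not limit how much larger the hull can be. We supply the reverse inclusion. For each integer $m\ge1$, we design a merging policy that loses at most a $1/(2m)$ fraction of the range of each variable, with no regularity assumption on the terms. For a constraint of bounded pathwidth in $n$ integer variables with domains of bounded size, the loss is measured against the true convex hull, and the DD has width $O(n^m)$ and $O(n^{m+1})$ arcs. Both bounds are optimal up to constant factors, even when the variable ordering can be chosen freely. For separable constraints in a given ordering, the optimal width is $\Theta(n^{\lceil(1/\epsilon-1)/2\rceil})$ for every fixed error $\epsilon\in(0,1)$. The guarantee extends to continuous variables that occur in one term or enter monotonically. General continuous variables can force exponential width.

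**Keywords** Mixed-integer nonlinear programs · Decision diagrams · Node merging · Outer approximation · Lower bounds

## 1 Introduction

The dual bounds of a global solver depend on how closely it approximates the convex hulls of the constraints. Davarnia, Kiaghadi and Qiu [12] obtain such approximations from DDs. For a set $\mathcal G$ defined by one constraint $\sum_k g_k(\boldsymbol x_{H_k})\le b$, they partition the variable domains, accumulate lower bounds on the terms along the paths of a DD $\mathtt D$, and merge nodes to keep $\mathtt D$ small. Their main theorem [12, Theorem 3.1] states that
$$\operatorname{conv}(\mathcal G)\subseteq\operatorname{conv}(\operatorname{Sol}(\mathtt D)),\tag{1.1}$$
where $\operatorname{Sol}(\mathtt D)$ is the set of points encoded by $\mathtt D$.

Inclusion (1.1) makes the resulting cuts valid, but it gives no information on their strength. The construction can return the whole domain for every width limit, even with two binary variables (Example 3.1). Here we determine how wide a DD must be for (1.1) to hold with a prescribed error, and we give a merging policy that attains this width.

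### 1.1 Related Work

Relaxed DDs originate in [1]; see [2] for background. They were applied to separable nonlinear constraints in [13] for integer variables and in [11] for continuous variables, and to non-separable constraints in [12]. Qiu and Davarnia [18] recently added intersection cuts and further convergence results. Zhu, He and Tawarmalani [22] prove Hausdorff convergence of related axis-aligned relaxations. These results concern limits under refinement, rather than the loss caused by merging at polynomial width.

Size guarantees are known for particular structures. Cooper and Castro [10] identify binary polynomial problems with exact DDs of bounded width. Choi et al. [9] build exact and approximate DDs for quadratic problems with indicators. Outside the DD setting, Bienstock and Muñoz [4] give polynomial-size linear programs for polynomial problems of bounded treewidth. They allow a feasibility tolerance for continuous variables, and all variables of a constraint form a clique in their graph. Our constraint may involve all $n$ variables.

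Our construction draws on several earlier ideas.

- The closest is Bienstock's relaxation of the linear 0-1 knapsack polytope [3], of size $n^{O(1/\epsilon)}$. It enumerates the heaviest items of a solution and restores feasibility by dropping an item.
- The excess of a path, and its measurement between a few breakpoints, come from work on orienteering [5, 8]. Budget violations are also repaired by shortcuts in [20].
- Merging intervals of partial sums is used for approximate counting in [14].
- Enumerating from both ends is the meet-in-the-middle technique [16]. The exponent $\lceil(1/\epsilon-1)/2\rceil$ also occurs in the running time of an approximation scheme for two-constraint knapsack [7].

Our lower bounds adapt Wang's potential argument for approximate counting [21]. The exponential bound combines a standard subset-sum encoding, as in [17], with a matching argument for branching programs, as in [19].

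### 1.2 Contributions

**Contributions to the MINLP literature.** Theorem 4.1 strengthens (1.1) to a two-sided inclusion under the same assumptions on the constraint. Its benchmark is the relaxation obtained by examining each of the exponentially many cells of the partition separately. Our DD is within $1/(2m)$ of this benchmark, and within $1/(2m+1)$ for separable constraints. Corollaries 4.1 and 4.2 convert this into guarantees relative to $\operatorname{conv}(\mathcal G)$ itself. These guarantees need no Lipschitz constant, no bound on the coefficients, and no relaxation of $b$. One DD serves all linear objectives.

**Contributions to the DD literature.** Theorem 5.1 shows that every error below $1/(2m-1)$ requires width $\Omega(n^m)$ and $\Omega(n^{m+1})$ nodes. This matches our construction, so no merging policy or variable ordering improves its worst-case size by more than a constant factor. Proposition 5.2 shows that some restriction on continuous variables is unavoidable.

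Section 2 fixes the setting. Section 3 constructs the DD, and Section 4 proves its approximation guarantees. Section 5 contains the lower bounds, and Section 6 concludes.

**Notation.** We follow the conventions of [12]. In particular, $[n]=\{1,\dots,n\}$, and $\mathcal D{\downarrow}$ and $\mathcal D{\uparrow}$ are the endpoints of an interval $\mathcal D$. Sums of sets are Minkowski sums.

## 2 Problem Definition

For $i\in[n]$, let $\mathcal D_i$ be a compact interval, or the set of integers in an interval with integer endpoints. We study
$$\mathcal G=\Big\{\boldsymbol x\in\prod_{i=1}^n\mathcal D_i\ \Big|\ g(\boldsymbol x):=\sum_{k=1}^q g_k(\boldsymbol x_{H_k})\le b\Big\},\tag{2.1}$$
where $\emptyset\ne H_k\subseteq[n]$ and each $g_k$ is an arbitrary bounded function. The constraint is *separable* if $|H_k|=1$ for all $k$. Errors are measured with the box
$$\mathcal E=\prod_{i=1}^n[-\Delta_i,\Delta_i],\qquad\Delta_i=\mathcal D_i{\uparrow}-\mathcal D_i{\downarrow}.$$

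As in [12], the input includes a partition and a lower bound rule. Thus $\mathcal D_i$ is a finite union of nonempty sub-domains $\mathcal D_i^j$, $j\in L_i$, of the same type as $\mathcal D_i$. For $\boldsymbol j\in\prod_iL_i$, the rule gives a number $\eta_k(\boldsymbol j_{H_k})$ that bounds $g_k$ from below on $\prod_{i\in H_k}\mathcal D_i^{j_i}$.

**Definition 2.1.** The *cell* of $\boldsymbol j$ is $\prod_i[\mathcal D_i^{j_i}{\downarrow},\mathcal D_i^{j_i}{\uparrow}]$. It is *admissible* if $\sum_k\eta_k(\boldsymbol j_{H_k})\le b$. We write $\widehat{\mathcal G}$ for the union of the admissible cells.

We always have $\mathcal G\subseteq\widehat{\mathcal G}$. Equality holds when the sub-domains are singletons and the terms are evaluated exactly.

**Definition 2.2.** The *frontier* at layer $i\in[n+1]$ is
$$F_i=\{l<i\mid l\in H_k\text{ and }\max H_k\ge i\text{ for some }k\}.$$
We set $W=\max_i\prod_{l\in F_i}|L_l|$ and $N=\sum_{i=1}^n|L_i|\prod_{l\in F_i}|L_l|$.

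If $|L_i|\le L$ and $|F_i|\le p$ for all $i$, then $W\le L^p$ and $N\le nL^{p+1}$. Join two variables when they share a term. The least value of $p$ over all orderings is the pathwidth of this graph, which is $O(\log n)$ when the treewidth is bounded [6]. For fixed $L$ and a suitable ordering, $N$ is therefore linear in $n$ at bounded pathwidth and polynomial in $n$ at bounded treewidth.

## 3 DD Construction

After recalling the basic definitions in Section 3.1, we describe in Section 3.2 a construction in which merging is governed by thresholds. Section 3.3 selects the thresholds, and Section 3.4 bounds the size and the running time.

### 3.1 Background on DDs

A DD is a directed graph with $n+1$ node layers. The first layer contains only the root, and the last contains only the terminal. Arcs join consecutive layers and carry real labels. A root-terminal path encodes the vector of its labels, and $\operatorname{Sol}(\mathtt D)$ is the set of encoded vectors. The *width* is the largest number of nodes in a layer. Several arcs leaving a node may have the same label.

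**Definition 3.1.** A DD $\mathtt D$ is an *$\epsilon$-relaxation* of $\mathcal G$ if its labels for $x_i$ lie in $[\mathcal D_i{\downarrow},\mathcal D_i{\uparrow}]$ for all $i$, and
$$\operatorname{conv}(\mathcal G)\subseteq\operatorname{conv}(\operatorname{Sol}(\mathtt D))\subseteq\operatorname{conv}(\mathcal G)+\epsilon\mathcal E.$$

In [12, Algorithm 3], each node has a state value that underestimates the sum of the terms completed so far. Nodes with equal states are identified, and a merged node receives the least state of its members. A term is bounded over the smallest box containing the relevant labels on all paths into the current node.

Suppose that enlarging a box never increases its lower bound. Then, along the paths of an admissible cell, this algorithm uses bounds no larger than the $\eta_k$, so it retains the vertices of that cell. Hence $\operatorname{conv}(\widehat{\mathcal G})$ is the tightest hull it could produce from the given input. It need not come close to this hull.

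**Example 3.1.** Let $\mathcal G=\{\boldsymbol x\in\{0,1\}^2\mid x_1x_2\le0\}$, with singleton sub-domains. No term is completed at the first layer, so both values of $x_1$ lead to one node with state $0$. The product is then bounded over $x_1\in[0,1]$, and all four binary points are accepted. The error is $1/2$ for every width limit and merging oracle, although $\widehat{\mathcal G}=\mathcal G$. $\blacksquare$

### 3.2 Relaxed DD for Non-Separable Constraints

We first record the interactions between variables in a layered *base graph* $\mathtt B$. Its nodes in layer $i$ are the tuples $u\in\prod_{l\in F_i}L_l$. For each such $u$ and each $j\in L_i$, there is an arc $a$ from $u$ to the restriction of $(u,j)$ to $F_{i+1}\subseteq F_i\cup\{i\}$. Its weight is
$$w(a)=\sum_{k:\ \max H_k=i}\eta_k\big((u,j)_{H_k}\big).$$
This is well defined because $H_k\subseteq F_i\cup\{i\}$ whenever $\max H_k=i$.

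The graph $\mathtt B$ has $N$ arcs and width $W$. Its root-terminal paths $P$ correspond bijectively to the tuples $\boldsymbol j$. The cell of $P$ is admissible exactly when $w(P)\le b$.

Suppose that every node $u$ of $\mathtt B$ has two finite sets of thresholds, $T^+(u)$ and $T^-(u)$. The *tests at $u$* are the following conditions on a state $s$:
$$s\ge\tau\quad(\tau\in T^+(u)),\qquad\qquad s+\tau>b\quad(\tau\in T^-(u)).$$
Each DD node has a *position*, which is a node of $\mathtt B$, and a state.

> **Algorithm 1: Relaxed DD with threshold merging**
>
> **Data:** The base graph $\mathtt B$, the value $b$, and the sets $T^\pm(u)$.
> **Result:** A DD $\mathtt D$.
>
> 1. Create the terminal, and create the root with state $0$, positioned at the root of $\mathtt B$. Perform steps 2–4 for $i=1,\dots,n$.
> 2. For each node in layer $i$, with position $u$ and state $s$, and each arc $a=(u,j)$ of $\mathtt B$, compute $\xi=s+w(a)$ and perform step 3.
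> 3. If $i<n$, join the node to a new node with state $\xi$, positioned at the head of $a$. If $i=n$ and $\xi\le b$, join it to the terminal. In either case use two arcs, labeled $\mathcal D_i^j{\downarrow}$ and $\mathcal D_i^j{\uparrow}$.
> 4. If $i<n$, merge the nodes of layer $i+1$ that have the same position and pass the same tests there. Give each merged node the least state of its members.

This is the top-down scheme of [12] with a different rule for deciding which nodes are combined.

Let $P=(a_1,\dots,a_n)$ be a root-terminal path of $\mathtt B$, with nodes $u_0,\dots,u_n$. It determines a unique sequence of DD nodes, with states $s_0=0,s_1,\dots,s_{n-1}$. Put $s_n=s_{n-1}+w(a_n)$, and call $P$ *accepted* if $s_n\le b$. By step 4, for all $i\in[n]$,
$$s_i\le s_{i-1}+w(a_i),\quad\text{and both sides pass the same tests at }u_i.\tag{3.1}$$

**Proposition 3.1.** *For any thresholds, $\operatorname{Sol}(\mathtt D)$ consists of the vertices of the cells of the accepted paths. Moreover, $\operatorname{conv}(\widehat{\mathcal G})\subseteq\operatorname{conv}(\operatorname{Sol}(\mathtt D))$.*

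*Proof.* Every arc of $\mathtt D$ is generated by an arc of $\mathtt B$. A root-terminal path of $\mathtt D$ is therefore an accepted path of $\mathtt B$ together with a choice of one endpoint in each layer. This proves the first claim. By (3.1) we have $s_n\le w(P)$, so every path with an admissible cell is accepted. $\square$

### 3.3 Merging Policy

The thresholds will force Algorithm 1 to reject every infeasible path that is close to a concatenation of a few shortest paths. The scale of the violation is not known in advance. The next lemma shows that linearly many values suffice to track a sum at all scales at once.

**Lemma 3.1.** *Let $\rho_1,\dots,\rho_N\ge0$ and $\gamma\in(0,1)$. There is a set $R\subseteq\mathbb R_{\ge0}$ with $0\in R$ and*
$$|R|\le1+\frac{4N}{\gamma}\Big\lceil\log_2\frac8\gamma\Big\rceil$$
*that has the following property. For any distinct indices $i_1,\dots,i_p$, there are $r_0=0,r_1,\dots,r_p\in R$ with $r_l\le r_{l-1}+\rho_{i_l}$ for $l\in[p]$ and $r_p\ge(1-\gamma)\sum_l\rho_{i_l}$.*

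*Proof.* Assume $\rho_1\le\dots\le\rho_N$, and put $S_j=\rho_1+\dots+\rho_j$, with $S_0=0$. For $\delta\in\{2^z\mid z\in\mathbb Z\}$, let $n_\delta$ be the number of indices $j$ with $\gamma\delta/4<S_j\le2\delta$. If $n_\delta>0$, set $h_\delta=\gamma\delta/(4n_\delta)$. Let $R$ consist of $0$ and the multiples of $h_\delta$ in $(0,\delta]$, for all such $\delta$.

Each $\delta$ contributes at most $4n_\delta/\gamma$ values. An index $j$ is counted in $n_\delta$ only if $S_j/2\le\delta<4S_j/\gamma$, which holds for at most $\lceil\log_2(8/\gamma)\rceil$ values of $\delta$. This gives the bound on $|R|$.

Let $\sigma=\sum_l\rho_{i_l}$. If $\sigma=0$, take all $r_l=0$. Otherwise choose $\delta$ with $\delta/2<\sigma\le\delta$, and let $j_0$ be the largest index with $S_{j_0}\le\gamma\delta/4$. Call the indices up to $j_0$ *light* and the others *heavy*.

Suppose that $c$ of the indices $i_l$ are heavy. Then $c\ge1$, since $\sigma>S_{j_0}$. The $c$ smallest heavy values sum to at most $\sigma$, so $S_{j_0+1},\dots,S_{j_0+c}$ all lie in $(\gamma\delta/4,2\delta]$. Thus $c\le n_\delta$.

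Round the light values to zero and the heavy values down to multiples of $h_\delta$. Let the $r_l$ be the partial sums of the rounded sequence. They belong to $R$, and the total loss is at most $\gamma\delta/4+ch_\delta\le\gamma\delta/2<\gamma\sigma$. $\square$

**Definition 3.2.** The *excess* $\operatorname{ex}(Q)$ of a path $Q$ of $\mathtt B$ is $w(Q)$ minus the least weight of a path with the same endpoints. Given a set $M$ of *marked* arcs of $Q$, we write $\operatorname{ex}(Q,M)$ for the total excess of the subpaths that remain when $M$ is deleted.

Fix an integer $m\ge1$, and set $\gamma=1/(5m^2)$. Let $M$ be a set of at most $m$ arcs in distinct layers. Obtain $\mathtt B_M$ from $\mathtt B$ by deleting all other arcs in those layers, and let $\pi_M(u)$ be the distance from the root to $u$ in $\mathtt B_M$. An arc $a$ of $\mathtt B_M$ from a reachable node $u$ to a node $u'$ has reduced weight
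$$\rho_M(a)=\pi_M(u)+w(a)-\pi_M(u')\ge0.$$
If $Q$ runs from the root to $u$ and contains $M$, then
$$\operatorname{ex}(Q,M)=w(Q)-\pi_M(u)=\sum_{a\in Q}\rho_M(a).\tag{3.2}$$
In particular, marking more arcs cannot increase $\operatorname{ex}(Q,M)$.

For $|M|<m$, let $R_M$ be the set that Lemma 3.1 assigns to the numbers $\rho_M(a)$. For $|M|=m$, let $R_M=\{0\}$. Our merging policy uses
$$T^+(u)=\big\{\pi_M(u)+(1-\gamma)^{|M|}r\ \big|\ |M|\le m,\ \pi_M(u)<\infty,\ r\in R_M\big\}.\tag{3.3}$$
The sets $T^-(u)$ are defined in the same way in the reversed graph, with the terminal as the root. We write $\mathtt D^m$ for the resulting output of Algorithm 1.

**Proposition 3.2.** *Let $Q=(a_1,\dots,a_p)$ be a path from the root with nodes $u_0,\dots,u_p$, and let $M$ be a set of at most $m$ of its arcs. There are $\tau_i\in T^+(u_i)$ with $\tau_0=0$ such that*
$$\tau_i\le\tau_{i-1}+w(a_i)\quad(i\in[p]),\qquad\tau_p\ge w(Q)-\theta\operatorname{ex}(Q,M),$$
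*where $\theta=1/(5m)$ if $|M|<m$, and $\theta=1$ if $|M|=m$.*

*Proof.* Let the marks be at indices $p_1<\dots<p_c$, and put $p_0=0$ and $p_{c+1}=p+1$. Let $M_l$ consist of the first $l$ marks. For $p_l\le i<p_{l+1}$, write
$$\pi_i=\pi_{M_l}(u_i),\qquad\sigma_i=w(a_1)+\dots+w(a_i)-\pi_i.$$
If $p_l<i<p_{l+1}$, then $\pi_i-\pi_{i-1}=w(a_i)-\rho_{M_l}(a_i)$. If $a_i$ is marked, then $\pi_i-\pi_{i-1}=w(a_i)$, and so $\sigma_i=\sigma_{i-1}$. By (3.2), $\sigma_p=\operatorname{ex}(Q,M)$. Hence $\tau_i=\pi_i$ settles the case $c=m$.

Now let $c<m$. For each $l\in\{0,\dots,c\}$, apply Lemma 3.1 to the arcs $a_1,\dots,a_{p_{l+1}-1}$ with the weights $\rho_{M_l}$. This gives numbers $r_i^l\in R_{M_l}$. By (3.2), they satisfy $r_i^l\le\sigma_i$ for $p_l\le i<p_{l+1}$, and $r_i^l\ge(1-\gamma)\sigma_i$ for $i=p_{l+1}-1$. Define
$$\tau_i=\pi_i+(1-\gamma)^lr_i^l\in T^+(u_i)\qquad(p_l\le i<p_{l+1}).$$

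At an unmarked arc,
$$\tau_i-\tau_{i-1}\le w(a_i)-\rho_{M_l}(a_i)+(1-\gamma)^l\rho_{M_l}(a_i)\le w(a_i).$$
At the mark $i=p_l$,
$$(1-\gamma)^lr_i^l\le(1-\gamma)^l\sigma_{i-1}\le(1-\gamma)^{l-1}r_{i-1}^{l-1},$$
so again $\tau_i-\tau_{i-1}\le w(a_i)$. Finally, $\tau_p\ge\pi_p+(1-\gamma)^{c+1}\sigma_p\ge w(Q)-m\gamma\sigma_p$, and $m\gamma=1/(5m)$. $\square$

Applying this result from both ends of a path gives the rejection property.

**Proposition 3.3.** *Let $P$ be a root-terminal path of $\mathtt B$ with $w(P)=b+v$ and $v>0$. Then $P$ is not accepted if some set $M$ of its arcs satisfies either*

*(i) $|M|\le2m-1$ and $\operatorname{ex}(P,M)<5mv$, or*

*(ii) $|M|=2m$ and $\operatorname{ex}(P,M)<v$.*

*Proof.* If $M$ is empty, mark any one arc, which preserves (i). Let $a_p$ be the $\lceil|M|/2\rceil$-th marked arc. Each side of $a_p$ has at most $m-1$ marks in case (i), and at most $m$ marks in case (ii).

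Proposition 3.2, applied to the part before $a_p$, gives $\tau_0,\dots,\tau_{p-1}$. Applied in the reversed graph to the part after $a_p$, it gives $\tau_i'\in T^-(u_i)$ for $p\le i\le n$, with $\tau_n'=0$ and $\tau_{i-1}'\le\tau_i'+w(a_i)$ for $i>p$. In either case the two losses sum to less than $v$, so
$$\tau_{p-1}+w(a_p)+\tau_p'>w(P)-v=b.\tag{3.4}$$

We have $s_0=\tau_0$. If $i<p$ and $s_{i-1}\ge\tau_{i-1}$, then $s_{i-1}+w(a_i)\ge\tau_i$, and (3.1) yields $s_i\ge\tau_i$. Thus $s_{p-1}\ge\tau_{p-1}$, and (3.4) and (3.1) give $s_p+\tau_p'>b$.

If $i>p$ and $s_{i-1}+\tau_{i-1}'>b$, then $s_{i-1}+w(a_i)+\tau_i'>b$, and (3.1) yields $s_i+\tau_i'>b$. At $i=n$ we obtain $s_n>b$. $\square$

### 3.4 Size and Time Complexity

We count arithmetic operations, comparisons, and roundings to a power of two, with the weights of $\mathtt B$ given. The constants in the next statement are absolute.

**Proposition 3.4.** *The DD $\mathtt D^m$ has width $O(m^3WN^m)$ and $O(m^3N^{m+1})$ arcs. It can be constructed with $O(m^4N^{m+1}\log(2N))$ operations.*

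*Proof.* At most $\sum_{c<m}N^c/c!\le eN^{m-1}$ sets $M$ have $|M|<m$, and each of them has $|R_M|=O(m^3N)$. At most $N^m$ sets have $|M|=m$. Hence $|T^\pm(u)|=O(m^3N^m)$.

Each test is passed on an upper half-line. So at most $|T^+(u)|+|T^-(u)|+1$ nodes with position $u$ remain after merging. A layer has at most $W$ positions, and each arc of $\mathtt B$ generates at most two arcs per node positioned at its tail. This proves the size bounds.

For each $M$, the distances take $O(N)$ operations, and $R_M$ is listed after sorting the reduced weights. We then sort the thresholds at each node of $\mathtt B$ and locate each new state by binary search. These last two steps dominate and give the stated bound. $\square$

## 4 Outer Approximation

We can now prove the main result. Every accepted path that exceeds $b$ turns out to have many disjoint repairs. Averaging these repairs moves each coordinate only slightly.

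**Theorem 4.1.** *Consider any set $\mathcal G$ of the form (2.1), any sub-domains and valid lower bounds, and any integer $m\ge1$. Let $\epsilon=1/(2m)$, or $\epsilon=1/(2m+1)$ if the constraint is separable. The DD $\mathtt D^m$ has width $O(m^3WN^m)$ and satisfies*
$$\operatorname{conv}(\mathcal G)\subseteq\operatorname{conv}(\widehat{\mathcal G})\subseteq\operatorname{conv}(\operatorname{Sol}(\mathtt D^m))\subseteq\operatorname{conv}(\widehat{\mathcal G})+\epsilon\mathcal E.\tag{4.1}$$
*More precisely, for every $\boldsymbol x\in\operatorname{conv}(\operatorname{Sol}(\mathtt D^m))$ there is $\boldsymbol y\in\operatorname{conv}(\widehat{\mathcal G})$ such that*
$$(1-\epsilon)\boldsymbol x+\epsilon\boldsymbol y\in\operatorname{conv}(\widehat{\mathcal G}).\tag{4.2}$$

*Proof.* Propositions 3.1 and 3.4 give the width and the first two inclusions. The last inclusion follows from (4.2), since $\boldsymbol x-\boldsymbol y\in\mathcal E$. Property (4.2) is preserved under convex combinations, so we may assume that $\boldsymbol x$ lies in the cell of an accepted path $P$. If $w(P)\le b$, take $\boldsymbol y=\boldsymbol x$.

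Otherwise, put $v=w(P)-b>0$ and $\ell=1/\epsilon$. We find $\ell$ pairwise disjoint sets of arcs of $P$, called *repairs*. Each repair can be replaced, independently of the others, so as to reduce the weight by at least $v$.

*General constraints.* Traverse $P$ from the root. Close the current subpath as soon as its excess is at least $v$, and start a new one. Suppose that at most $2m-1$ subpaths are closed, and mark the last arc of each. Deleting the marks leaves at most $2m$ subpaths, each of excess less than $v$. Proposition 3.3(i) then contradicts the acceptance of $P$. So at least $2m$ subpaths are closed. Each is a repair, because it can be replaced by a shortest path with the same endpoints.

*Separable constraints.* Here $\mathtt B$ has one node per layer. Any arc can be replaced by the lightest arc of its layer, and excess is additive over arcs. Every set of arcs with total excess at least $v$ is therefore a repair.

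Suppose that $P$ does not have $2m+1$ disjoint repairs. Let $M$ be the set of its arcs with excess at least $v$, so that $|M|\le2m$. If $|M|=2m$, the other arcs have total excess less than $v$, and Proposition 3.3(ii) gives a contradiction. If $|M|<2m$, group the other arcs greedily into sets with total excess in $[v,2v)$, leaving a remainder with excess less than $v$. There are at most $2m$ such sets. Thus $\operatorname{ex}(P,M)<(4m+1)v\le5mv$, and Proposition 3.3(i) gives a contradiction.

*Averaging.* Let $P^l$ be the path obtained by performing repair $l\in[\ell]$, and let $P^*$ be obtained by performing all $\ell$ repairs. All these paths have admissible cells. Choose $\boldsymbol y$ in the cell of $P^*$ that agrees with $\boldsymbol x$ outside the repaired layers. Let $\boldsymbol x^l$ agree with $\boldsymbol y$ on the layers of repair $l$ and with $\boldsymbol x$ elsewhere. Then $\boldsymbol x^l$ lies in the cell of $P^l$. Since the repairs are disjoint,
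$$\frac1\ell\sum_{l=1}^{\ell}\boldsymbol x^l=\Big(1-\frac1\ell\Big)\boldsymbol x+\frac1\ell\,\boldsymbol y,$$
which proves (4.2). $\square$

For integer variables, the theorem bounds the gap relative to the range of the objective over the feasible set. This range may be much smaller than its range over the domain. In the rest of this section, $\epsilon$ is as in Theorem 4.1.

**Corollary 4.1.** *Suppose that the sub-domains are singletons and the terms are evaluated exactly. Then $\mathtt D^m$ is an $\epsilon$-relaxation of $\mathcal G$. If $\mathcal G\ne\emptyset$, and $\zeta^{\max}$ and $\zeta^{\min}$ are the extreme values of $\boldsymbol c^\top\boldsymbol x$ on $\mathcal G$, then*
$$0\le\max_{\boldsymbol x\in\operatorname{Sol}(\mathtt D^m)}\boldsymbol c^\top\boldsymbol x-\zeta^{\max}\le\frac{\epsilon}{1-\epsilon}\,(\zeta^{\max}-\zeta^{\min}).$$

*Proof.* Here $\widehat{\mathcal G}=\mathcal G$, and (4.2) gives $(1-\epsilon)\boldsymbol c^\top\boldsymbol x+\epsilon\zeta^{\min}\le\zeta^{\max}$. $\square$

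The next result covers continuous variables and integer variables with large domains. Each such variable needs only $\lceil1/\delta\rceil$ sub-domains.

**Corollary 4.2.** *Suppose that every sub-domain of $x_i$ has length at most $\delta\Delta_i$, and that each $\eta_k$ is the attained minimum of $g_k$ over its sub-domains. Suppose also that each variable satisfies one of the following conditions:*

*(a) its sub-domains are singletons;*

*(b) it occurs in at most one term;*

*(c) the terms containing it are all non-decreasing in it, or all non-increasing in it.*

*Then $\mathtt D^m$ is an $(\epsilon+\delta)$-relaxation of $\mathcal G$.*

*Proof.* Consider an admissible cell. Fix each variable of type (a) at its only value. Fix each variable of type (c) at its lower endpoint in the non-decreasing case, and at its upper endpoint otherwise. Every term still attains its minimum after these choices. No remaining variable occurs in two terms, so all the minima are attained at a common point, which belongs to $\mathcal G$. Hence $\widehat{\mathcal G}\subseteq\mathcal G+\delta\mathcal E$, and (4.1) applies. $\square$

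**Remark 4.1.** Without (a)–(c), suppose that $g$ exceeds $\sum_k\eta_k$ by at most $\beta$ at the vertices of each cell. Then (4.1) gives $\operatorname{conv}(\operatorname{Sol}(\mathtt D^m))\subseteq\operatorname{conv}(\mathcal G_\beta)+\epsilon\mathcal E$, where $\mathcal G_\beta$ is (2.1) with right-hand side $b+\beta$. In all cases, the separation methods of [12, Section 4] apply to $\mathtt D^m$ unchanged.

## 5 Lower Bounds on DD Size

The bounds in this section hold for every $\epsilon$-relaxation, however it is constructed. We use two consequences of Definition 3.1 for a set $\mathcal G\subseteq\{0,1\}^n$. First, every point of $\mathcal G$ is encoded by a path, because it is a vertex of a cube containing $\operatorname{Sol}(\mathtt D)$. Second,
$$\boldsymbol c^\top\boldsymbol x\le\beta\ \text{ on }\mathcal G\quad\Longrightarrow\quad\boldsymbol c^\top\boldsymbol x\le\beta+\epsilon\|\boldsymbol c\|_1\ \text{ on }\operatorname{Sol}(\mathtt D).\tag{5.1}$$

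The following criterion forces a DD to contain many disjoint approximate counters. The middle step of its proof adapts the potential of [21] to DDs in which a point may have several paths.

**Proposition 5.1.** *Let $h\ge0$ and $z>\kappa\ge0$ be integers, and put $K=2h+1$. Let $\mathtt D$ be an $\epsilon$-relaxation of $\mathcal G\subseteq\{0,1\}^n$ with $\epsilon<1/K$. Let $I$ be a set of at most one variable. For each $\theta$ in a set $\Theta$, let $X_\theta,Z_\theta,Y_\theta$ be sets of variables outside $I$, of sizes $h,z,h$. Suppose that $X_\theta$ precedes $Z_\theta$, and $Z_\theta$ precedes $Y_\theta$, in the ordering of $\mathtt D$. Assume that:*

*(a) for each $S\subseteq Z_\theta$ with $|S|\le\kappa$, some point of $\mathcal G$ has support $I\cup X_\theta\cup S\cup Y_\theta$;*

*(b) every point of $\mathcal G$ whose support contains $X_\theta\cup Y_\theta$ has at most $\kappa$ ones in $Z_\theta$;*

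*(c) for $\theta\ne\theta'$, at least one of $I\cup X_\theta\cup Y_{\theta'}$ and $I\cup X_{\theta'}\cup Y_\theta$ is contained in the support of no point of $\mathcal G$.*

*Then $\mathtt D$ has at least $|\Theta|(\kappa+1)\big((1-K\epsilon)z-\kappa\big)$ nodes.*

*Proof.* Fix $\theta$. Choose a path for each point in (a), and let $\mathtt D_\theta$ be the union of these paths. Every root-terminal path of $\mathtt D_\theta$ encodes a binary vector that equals one on $I\cup X_\theta\cup Y_\theta$. By (b), the inequality
$$(z-\kappa)\sum_{i\in X_\theta\cup Y_\theta}x_i+\sum_{i\in Z_\theta}x_i\le2h(z-\kappa)+\kappa$$
is valid for $\mathcal G$. Its coefficients sum to at most $Kz$. By (5.1), each path of $\mathtt D_\theta$ has at most $\kappa+K\epsilon z$ ones in $Z_\theta$.

*Size of one counter.* For $0\le i<z$, let $V_i$ be the node layer of $\mathtt D_\theta$ immediately before the $(i+1)$-th variable of $Z_\theta$. Let $V_z$ consist of the terminal. For a node $u$, let $\phi(u)$ be the largest number of ones in $Z_\theta$ on a path from the root to $u$ in $\mathtt D_\theta$.

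For a word $\xi\in\{0,1\}^i$ with at most $\kappa$ ones, let $f(\xi)$ be the least value of $\phi$ over the nodes of $V_i$ reached in $\mathtt D_\theta$ by reading $\xi$ on $Z_\theta$. Such a node exists by (a). A path that reads $\xi$ followed by a bit $e$ passes through one of these nodes. Hence $f(\xi e)\ge f(\xi)+e$ whenever $\xi e$ has at most $\kappa$ ones.

For $s\in\{0,\dots,\kappa\}$, let $\Phi_i(s)$ be the maximum of $f$ over the words of length $i$ with at most $s$ ones. Then
$$\Phi_{i+1}(s)\ge\Phi_i(s),\qquad\Phi_{i+1}(s)\ge\Phi_i(s-1)+1\quad(s\ge1).$$
The function $\Phi_i$ is non-decreasing and takes at most $|V_i|$ values. So at least $\kappa+1-|V_i|$ indices $s\ge1$ satisfy $\Phi_i(s)=\Phi_i(s-1)$. At each of them, $\Phi_{i+1}(s)\ge\Phi_i(s)+1$. Summing over $s$ and $i$ gives
$$\sum_{i=0}^{z-1}(\kappa+1-|V_i|)\le\sum_{s=0}^{\kappa}\Phi_z(s)\le(\kappa+1)(\kappa+K\epsilon z).$$
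Thus $V_0,\dots,V_{z-1}$ contain at least $(\kappa+1)((1-K\epsilon)z-\kappa)$ nodes in total.

*Disjointness.* Suppose that a node is counted for two distinct indices $\theta,\theta'$. It lies after $X_\theta\cup X_{\theta'}$ and before $Y_\theta\cup Y_{\theta'}$. Take a path through it in each of $\mathtt D_\theta$ and $\mathtt D_{\theta'}$, and exchange their suffixes. For each of the two sets in (c), this gives a point of $\operatorname{Sol}(\mathtt D)$ that equals one on that set. For one of these sets $S$, the inequality $\sum_{i\in S}x_i\le|S|-1$ is valid for $\mathcal G$. Since $\epsilon|S|\le\epsilon K<1$, this contradicts (5.1). $\square$

We also need a standard consequence of the existence of expanders and the expander mixing lemma [15]. There are a constant $d$ and, for infinitely many $\nu$, a graph $\Gamma_\nu$ with $\nu$ vertices and maximum degree at most $d$, in which any two disjoint sets of at least $\nu/10$ vertices are joined by an edge. Taking a maximal matching gives the following property.

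**(E)** Any two disjoint sets of at least $\nu/5$ vertices of $\Gamma_\nu$ are joined by a matching with at least $\nu/10$ edges.

**Theorem 5.1.** *Fix $m\ge1$ and $0\le\epsilon<1/(2m-1)$. For infinitely many $n$, there is a set $\mathcal G\subseteq\{0,1\}^n$ all of whose $\epsilon$-relaxations have $\Omega(n^{m+1})$ nodes, and hence width $\Omega(n^m)$. This holds in each of the following settings:*

*(i) $\mathcal G$ is defined by one linear inequality, and the variable ordering is prescribed;*

*(ii) $\mathcal G$ is defined by one quadratic inequality whose pathwidth is bounded in terms of $m$, and the DD may use any variable ordering.*

*Proof.* Put $h=m-1$ and $K=2h+1$. In each construction, $\nu$ is large, $n=\Theta(\nu)$, $z=\Theta(\nu)$, and $\kappa=\lfloor(1-K\epsilon)z/2\rfloor\ge2h$. Proposition 5.1 then gives $\Omega(|\Theta|\nu^2)$ nodes. It therefore suffices to satisfy its hypotheses with $|\Theta|=\Omega(\nu^h)$.

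*Part (i).* Let $T=\nu K^h$ and $z=\lfloor\nu/(4K^{h+2})\rfloor$. Introduce $K$ groups of variables $x_{j,t}$, with $j\in[K]$ and $t\in\{0,\dots,T-1\}$. Let $\Pi$ be the set of the $\nu^h$ polynomials of degree less than $h$ with coefficients in $\{0,\dots,\nu-1\}$. A polynomial $p\in\Pi$ *selects* the variable $x_{j,p(j)}$ in group $j$.

For each $\mu\in[K]$, choose an integer vector $\boldsymbol\lambda^\mu=(\lambda_j^\mu)_{j\ne\mu}$ with entries divisible by $\kappa+1$ such that, for $\boldsymbol t\in\{0,\dots,T-1\}^{[K]\setminus\{\mu\}}$,
$$(\boldsymbol\lambda^\mu)^\top\boldsymbol t=0\iff\boldsymbol t\text{ is interpolated by a rational polynomial of degree less than }h.\tag{5.2}$$
Such a vector exists. The right-hand condition is a system of $h$ homogeneous linear equations with integer coefficients, and we add these equations with multipliers $(\kappa+1)B^l$, $l\in[h]$, for a sufficiently large integer $B$.

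Define
$$f_\mu(\boldsymbol x)=\sum_tx_{\mu,t}+\sum_{j\ne\mu}\sum_t(A+t\lambda_j^\mu)x_{j,t}-2hA-\kappa.$$
Here $A$ is so large that all variables have positive coefficients and any $2h+1$ coefficients of the double sum add up to more than $2hA+\kappa$.

Fix $\mu$ and a set $J\subseteq[K]\setminus\{\mu\}$ of size $h$. Let $X_p$ be the variables selected by $p$ in the groups of $J$, and let $Y_p$ be those selected in the groups outside $J\cup\{\mu\}$. By (5.2), the coefficients of $X_p\cup Y_p$ sum to $2hA$. Thus (a) and (b) hold for the set $\{f_\mu\le0\}$, with $I=\emptyset$ and any $z$ variables $Z_p$ of group $\mu$.

For $p\ne p'$, the coefficient sums of $X_p\cup Y_{p'}$ and $X_{p'}\cup Y_p$ are $2hA+e$ and $2hA-e$, where $e$ is a multiple of $\kappa+1$. If $e=0$, then (5.2) gives a polynomial of degree less than $h$ that agrees with each of $p$ and $p'$ at $h$ points. This forces $p=p'$. So one of the two sums exceeds $2hA+\kappa$, and (c) holds.

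Part (i) follows by ordering the variables group by group and taking $\mu=h+1$, $J=[h]$ and $\Theta=\Pi$.

*Part (ii).* For $m=1$, the set just constructed is symmetric in its variables, so the ordering is irrelevant. For $m\ge2$, we combine a constant number of affine functions $f_\mu$ by means of binary selectors $y_\mu$:
$$\sum_\mu y_\mu f_\mu(\boldsymbol x)+C\Big(\sum_\mu y_\mu-1\Big)^2\le0.\tag{5.3}$$
For large $C$, a binary point satisfies (5.3) exactly when a single selector $y_\mu$ equals one and $f_\mu(\boldsymbol x)\le0$. Expand (5.3) into monomials and order the selectors first. Then every frontier consists of selectors, so the pathwidth is bounded. From now on, the ordering of the DD is arbitrary.

*The case $m\ge3$.* Use the functions $f_\mu$, $\mu\in[K]$, from part (i). Call $p\in\Pi$ *spread* if, for all distinct $j,\mu\in[K]$, at least $z$ variables of group $\mu$ lie strictly between $x_{j,p(j)}$ and $x_{\mu,p(\mu)}$.

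For fixed $j$, $\mu$ and $p(j)$, at most $2z$ values of $p(\mu)$ violate this condition. Since $h\ge2$, each pair of values $(p(j),p(\mu))$ is taken by at most $\nu^{h-2}$ polynomials. Hence at most $2zK^2T\nu^{h-2}\le\nu^h/2$ polynomials fail to be spread.

For a spread $p$, let $\mu$ be the group of the median of its $K$ selected variables, and let $J$ be the set of groups of the $h$ earlier ones. There are $z$ variables $Z_p$ of group $\mu$ between $X_p$ and $Y_p$. At least $\nu^h/(2K2^K)$ spread polynomials share the same pair $(\mu,J)$. Take these as $\Theta$, and set $I=\{y_\mu\}$.

Conditions (a) and (c) follow from part (i), as does (b) for points with $y_\mu=1$. If another selector equals one, the choice of $A$ allows at most $2h\le\kappa$ ones in group $\mu$. So (b) holds for all feasible points.

*The case $m=2$.* Use one variable for each vertex of $\Gamma_\nu$. Color the vertices with a constant number $c$ of colors, so that vertices at distance one or two have different colors and each class has at most $\nu/10$ vertices. The edges between any two classes then form a matching. Put $z=\lfloor\nu/(4c)\rfloor$.

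For each triple $\mu=(\alpha,\beta,\beta')$ of distinct colors with $\beta<\beta'$, number the edges between $\beta$ and $\beta'$ by $e=1,2,\dots$. Let $f_\mu$ have constant term $-2A-\kappa$ and the following coefficients:

- $1$ at the vertices of color $\alpha$;
- $A+(\kappa+1)e$ at the $\beta$-end of edge $e$, and $A-(\kappa+1)e$ at its $\beta'$-end;
- $3A$ at all other vertices.

Take $A>\kappa$ so large that these coefficients are positive and any three of them outside color $\alpha$ sum to more than $2A+\kappa$.

Split the ordered vertices into three consecutive parts of size at least $\lfloor\nu/3\rfloor$. Some color $\alpha$ has $z$ vertices in the middle part, and we use them as every $Z_\theta$. After color $\alpha$ is removed, each outer part still has at least $\nu/5$ vertices. By (E), there is a matching $\Theta$ of at least $\nu/(10c^2)$ edges between these parts whose left ends share one color and whose right ends share another. These two colors and $\alpha$ determine a triple $\mu$. Let $X_\theta$ and $Y_\theta$ consist of the left and right ends of $\theta$, and let $I=\{y_\mu\}$.

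The ends of one edge have coefficient sum $2A$, which gives (a). Crossing two edges numbered $e\ne e'$ gives the sums $2A\pm(\kappa+1)(e-e')$, which gives (c).

For (b), consider a feasible point that equals one at both ends of $\theta$. If the first color of its active triple is not $\alpha$, the point has at most $2\le\kappa$ ones of color $\alpha$. If that color is $\alpha$, neither end can have coefficient $3A$, so the active triple is $\mu$. The remaining capacity is then $\kappa$. $\square$

Together with Theorem 4.1, this determines the optimal size.

**Corollary 5.1.** *Fix $\epsilon\in(0,1)$, and consider $\epsilon$-relaxations of constraints in $n$ binary variables.*

*(i) For separable constraints in a prescribed ordering, the least width that always suffices is $\Theta(n^m)$, where $m=\lceil(1/\epsilon-1)/2\rceil$.*

*(ii) Let $1/(2m)\le\epsilon<1/(2m-1)$, and let $p$ be a sufficiently large constant depending on $m$. For constraints of pathwidth at most $p$ in a best ordering, the least width that always suffices is $\Theta(n^m)$.*

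*In both cases, the least number of nodes that always suffices is $\Theta(n^{m+1})$.*

*Proof.* In both cases $W=O(1)$ and $N=O(n)$, and in (i) we have $1/(2m+1)\le\epsilon<1/(2m-1)$. Apply Proposition 3.4, Corollary 4.1 and Theorem 5.1. The graphs $\Gamma_\nu$ can be chosen with consecutive sizes of bounded ratio [15], so adding unused variables extends the lower bounds to all large $n$. $\square$

Finally, conditions (a)–(c) of Corollary 4.2 cannot be dropped, even for a convex quadratic constraint.

**Proposition 5.2.** *For infinitely many $n$, there is a convex quadratic constraint of pathwidth at most two in $n$ binary and continuous variables, with each continuous variable occurring in two terms, that has the following property. For $\epsilon<1/2$, every $\epsilon$-relaxation in every ordering has width $2^{\Omega(n)}$.*

*Proof.* Introduce a binary variable for each vertex and each edge of $\Gamma_\nu$, and number the edges $e=1,2,\dots$. The equation
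$$\sum_{e=uv}4^e(x_u+x_v+x_e-1)=0$$
holds exactly when every bracket vanishes. Its solutions therefore project onto the stable sets of $\Gamma_\nu$. Write it as $\sum_{i=1}^ra_ix_i=\beta$, with $a_i\ge0$. With $s_0=0$ and continuous variables $s_1,\dots,s_r\in[0,\beta]$, consider
$$\sum_{i=1}^r(s_i-s_{i-1}-a_ix_i)^2+(s_r-\beta)^2\le0.$$
This constraint has $n=O(\nu)$ variables. In the ordering $x_1,s_1,x_2,s_2,\dots$, its frontiers have size at most two.

Now take an $\epsilon$-relaxation in any ordering, and a node layer preceded by $\lfloor\nu/2\rfloor$ vertex variables. By (E) and the degree bound, an induced matching with $\Omega(\nu)$ edges crosses this layer. For each subset $S$ of the matching, the left ends of $S$ and the right ends of the other matching edges form a stable set. Its incidence vector is a vertex of $[0,1]^\nu$, so some path encodes it on the vertex variables.

If the paths of two distinct subsets met in the chosen layer, exchanging their suffixes would give a path with $x_u=x_v=1$ for an edge $uv$. But every path satisfies $x_u+x_v\le1+2\epsilon<2$. The layer therefore has $2^{\Omega(\nu)}$ nodes. $\square$

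## 6 Conclusion

Threshold merging adds a reverse inclusion to the validity theorem of [12] for arbitrary bounded non-separable constraints. For binary constraints of bounded pathwidth, width $\Theta(n^m)$ is necessary and sufficient for error $1/(2m)$. For separable constraints, the optimal exponent is determined at every fixed error. For non-separable constraints and $1/(2m+1)\le\epsilon<1/(2m)$, our results place the exponent between $m$ and $m+1$, and we leave its exact value open. The lower bounds concern DDs with labels in the variable ranges, and they do not restrict general extended formulations. We have not tested the policy computationally. The case $m=1$, whose width is linear at bounded pathwidth, is the natural starting point for such tests.
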